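# Minimax Rates for Large-dimensional Matrix Factor Models with Random Factors and Unknown Serial Dependence

Claude

*Autonomous unpublished manuscript*

For $T$ observations of size $p_1\times p_2$, the projected estimator of the row loadings in a matrix factor model has averaged squared error $O_p\{(Tp_2)^{-1}+(p_1p_2)^{-2}+(Tp_1)^{-2}\}$. We determine how far this rate can be improved when the serial dependence is unknown. The factors are strong, fixed in number and independent of the errors, and their path satisfies a Poincaré inequality, as Gaussian paths with bounded covariance do. The errors have bounded covariance eigenvalues and obey a fourth-moment condition. Stationarity, mixing and entrywise bounds on the loadings are not imposed. If the covariance matrices of the factor path and of the error array have absolute row sums $O(a)$ and $O(b)$, where $a,b\ge1$, we prove that the minimax rate is
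$$\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac{\min\{a^2,T\}\min\{b^2,T\}}{T^4p_1^2}.$$
Projected estimation is therefore optimal when the row sums are unrestricted. When both are bounded, its last term can be divided by $T^2$, and by no more. One estimator attains the rate for all $a$ and $b$ without tuning. It corrects the projected estimator by a robust regression over all pairs of time points.

**Keyword:** Matrix factor model; Projected estimation; Minimax lower bound; Serial dependence.

## 1 Introduction

Approximate factor models allow the idiosyncratic errors to be weakly correlated. Weak correlation has two standard meanings. Chamberlain and Rothschild (1983) bound the eigenvalues of the error covariance matrix, while Bai (2003) bounds sums of absolute covariances. Spectral estimators usually have the same rates under both conditions. We show that for matrix-valued observations the best possible rates are different.

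The matrix factor model was introduced by Wang et al. (2019), who estimated the loadings from auto-cross-covariances. Chen and Fan (2023) used contemporaneous moments. Yu et al. (2022) first projected each observation onto an estimate of the column loading space. For the row loadings they obtained the rate
$$\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac1{T^2p_1^2}.\tag{1.1}$$
An early version of their paper assumes serially independent errors. The revised version allows mixing errors whose covariances are absolutely summable over time, rows and columns. He et al. (2024a) interpreted the method as least squares and gave a Huber version for heavy tails. Barigozzi et al. (2022) extended it to tensors, and He et al. (2024b) studied a weighted version for separable error covariances.

The first term of (1.1) is the error one would make with the factors and column loadings known. The last term exceeds it once $p_2\gg Tp_1^2$, for example when a few variables are recorded for many units over a short period. It resembles the $1/T$ incidental parameter bias in panels with interactive effects (Bai, 2009). The lower bounds we know for tensor models, such as those of Zhang and Xia (2018) and Han et al. (2024), do not address the cost of unknown serial dependence.

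The goal of this paper is to find that cost. Under Assumptions A–D below, the first two terms of (1.1) are necessary. The optimal third term depends on the errors and also on the factors:

| | Errors: bounded eigenvalues | Errors: summable covariances |
|---|---|---|
| **Factors: bounded eigenvalues** | $T^{-2}p_1^{-2}$ | $T^{-3}p_1^{-2}$ |
| **Factors: summable covariances** | $T^{-3}p_1^{-2}$ | $T^{-4}p_1^{-2}$ |

Each summability condition is worth exactly one power of $T$, and our theorems cover all intermediate cases. A new estimator is needed for these gains. We show that the projected estimator has error of order $(Tp_1)^{-2}$ in an i.i.d. Gaussian model with $p_2\gg Tp_1^2$.

Our procedure treats each cross-product $X_tX_s^\top$ as one observation in a regression. Serial correlation contaminates some of these $T^2$ observations, and we do not know which. Deleting known entries, as in lagged methods and heteroskedastic PCA (Zhang et al., 2022), is thus replaced by a loss with bounded score (Huber, 1964). The idea is related to low-rank plus sparse decomposition (Candès et al., 2011; Agarwal et al., 2012). It is closest to regression with outliers that are independent of the design (Tsakonas et al., 2014; d'Orsi et al., 2021). Here the design is latent, dependent and quadratic in the factors, and every observation may be biased.

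The difficulty in the lower bound is that the errors must conceal a change proportional to $F_tF_s^\top$ while remaining independent of the factors. We plant this change in a random error covariance and then reverse the order of conditioning, in the spirit of quiet planting (Krzakala and Zdeborová, 2009).

We write $|x|$ for the Euclidean norm. For a matrix, $\|A\|$, $\|A\|_F$ and $\|A\|_\infty$ are the spectral norm, the Frobenius norm and the largest absolute row sum. Its $i$-th row, written as a column, is $A_i$. The symbol $\operatorname{av}$ denotes the average over the time indices that appear, either $t\le T$ or $t,s\le T$. Positive constants $c$ depend only on $k_1,k_2,M$ below and may change between lines.

## 2 Matrix factor model and technical assumptions

### 2.1 Matrix factor model

We observe
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{2.1}$$
where $R$ is $p_1\times k_1$, $C$ is $p_2\times k_2$, and $k_1,k_2$ are fixed and known. Throughout, $\min\{T,p_2\}\to\infty$, while $p_1>k_1$ may be fixed or may grow at any rate. The loss is
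$$\ell(\hat R,R)=\min_{O^\top O=I_{k_1}}p_1^{-1}\|\hat R-RO\|_F^2 .$$
Its square root satisfies the triangle inequality. Results for $C$ follow by transposition.

Put $U=R/\sqrt{p_1}$, $V=C/\sqrt{p_2}$, $Z_t=X_t/\sqrt{p_1p_2}$ and $N_t=E_t/\sqrt{p_1p_2}$. Let $\hat P$ be the projection onto the leading $k_2$ eigenvectors of $\operatorname{av}Z_t^\top Z_t$. Let $\tilde U$ consist of the leading $k_1$ eigenvectors of
$$\tilde M_1=\operatorname{av}Z_t\hat PZ_t^\top .$$
The projected estimator of Yu et al. (2022) is $\tilde R=\sqrt{p_1}\,\tilde U$.

### 2.2 Technical assumptions

Let the vectors $f$ and $e$ collect all entries of $F_1,\dots,F_T$ and of $E_1,\dots,E_T$. Fix a constant $M\ge8$.

**Assumption A. Common factors:** $\mathbb Ef=0$, and $\operatorname{Var}g(f)\le M\,\mathbb E|\nabla g(f)|^2$ for every locally Lipschitz $g$. The eigenvalues of $\operatorname{av}\mathbb EF_tF_t^\top$ and $\operatorname{av}\mathbb EF_t^\top F_t$ are at least $1/M$.

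This Poincaré inequality implies $\|\operatorname{Cov}f\|\le M$, and for Gaussian factors the two are equivalent. For a suitable $M$, it also holds for linear processes with summable coefficients and i.i.d. log-concave innovations. It is stronger than the usual moment conditions. Proposition 3.1 shows that moment conditions alone do not suffice for our improvement.

**Assumption B. Factor loadings:** $R$ and $C$ are deterministic, $R^\top R=p_1I_{k_1}$ and $C^\top C=p_2I_{k_2}$.

This is the strong factor condition. Unlike Yu et al. (2022), we do not bound the individual entries.

**Assumption C. Idiosyncratic errors:** $e$ is independent of $f$, $\mathbb Ee=0$ and $\|\operatorname{Cov}e\|\le M$. Moreover, $\operatorname{Var}(e^\top Ae)\le M\|A\|_F^2$ for every matrix $A$.

For a suitable $M$, this holds when $e=L\xi$, where $\|L\|$ is bounded and $\xi$ has independent centered entries with bounded fourth moments. No separability across time, rows and columns is required.

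**Assumption D. Absolute covariances:** $\|\operatorname{Cov}f\|_\infty\le Ma$ and $\|\operatorname{Cov}e\|_\infty\le Mb$.

The numbers $a,b\in[1,\infty]$ may depend on the dimensions. The case $b=1$ is the summability condition D.2(1) in the revised version of Yu et al. (2022). The case $a=b=\infty$ imposes nothing.

Let $\mathcal P(a,b)$ be the class of models satisfying Assumptions A–D. It is invariant under permutations of time, so distant observations need not be less correlated than adjacent ones. Define
$$\bar a=\min\{a,\sqrt T\},\qquad \bar b=\min\{b,\sqrt T\},\qquad r(a,b)=\frac1{Tp_2}+\frac1{p_1^2p_2^2}+\frac{\bar a^2\bar b^2}{T^4p_1^2}.$$
Our $O_p$ bounds hold along every sequence of models in the class, and hence uniformly.

## 3 Methodology and main results

### 3.1 The pairwise corrected estimator

Write $Q=I-UU^\top$ and $\tilde Q=I-\tilde U\tilde U^\top$. The part of $U$ missed by the projected estimator is $D=\tilde QU$. To estimate it, define
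$$Y_{ts}=\tilde QZ_tZ_s^\top\tilde U,\qquad \hat H_{ts}=\tilde U^\top Z_t\hat PZ_s^\top\tilde U .\tag{3.1}$$
Up to rotation, $\hat H_{ts}$ estimates $H_{ts}=F_tF_s^\top$. Apart from sampling noise and higher-order terms, $Y_{ts}$ equals $DH_{ts}+Q\,\mathbb E(N_tN_s^\top)U$.

For motivation, take $a=b=1$. The second term can be of size $1/p_1$ for about $T$ pairs, but its average size over all pairs is only $1/(Tp_1)$. A bounded score caps the influence of each pair at this average size. The capped terms are then multiplied by $F_tF_s^\top$, which is nearly centered for most pairs. Averaging gains a further factor $1/T$.

**Algorithm 1** Pairwise correction of the projected estimator

**Input:** Data $\{X_t\}_{t\le T}$ and the factor numbers $k_1,k_2$

**Output:** The row loading estimator $\check R$

1. Compute $\hat P$ and $\tilde U$. If $p_2\le T$, return $\check R=\tilde R$.
2. Form (3.1). For each row $i\le p_1$, compute the scale
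$$\hat\tau_i=\min_{v\in\mathbb R^{k_1}}\operatorname{av}|(Y_{ts})_i-\hat H_{ts}^\top v| .$$
3. For each $i$, choose
$$\hat D_i\in\arg\min_{v\in\mathbb R^{k_1}}\operatorname{av}\big\{\hat\tau_i^2+|(Y_{ts})_i-\hat H_{ts}^\top v|^2\big\}^{1/2}.$$
4. Return $\check R=\sqrt{p_1}(\tilde U+\hat D)$.

Steps 2 and 3 are convex problems in $k_1$ variables. The algorithm does not use $a$, $b$ or $M$.

**Theorem 3.1** (Convergence rate of the corrected estimator). Under Assumptions A–D,
$$\ell(\check R,R)=O_p\{r(a,b)\}.$$

### 3.2 The minimax lower bound

**Theorem 3.2** (Lower bound). There is $c>0$ such that, for all sequences $a,b\in[1,\infty]$ and $p_1>k_1$,
$$\liminf_{\min\{T,p_2\}\to\infty}\ \inf_{\hat R}\ \sup_{\mathcal P(a,b)}\Pr\{\ell(\hat R,R)\ge c\,r(a,b)\}\ge\frac12 .$$
The infimum is over all estimators. The bound remains true if the factors and errors are required to be Gaussian.

Comparing the terms of $r(a,b)$ gives the following consequence.

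**Corollary 3.1.** The minimax rate over $\mathcal P(a,b)$ is $r(a,b)$. The oracle rate $(Tp_2)^{-1}$ is attainable over this class if and only if
$$T=O(p_1^2p_2)\quad\text{and}\quad p_2=O\{T^3p_1^2/(\bar a\bar b)^2\}.$$

The gain over (1.1) uses the randomness of the factor path. It disappears for a fixed path multiplied by a random sign, although such factors are centered and bounded.

**Proposition 3.1** (Degenerate factor paths). Take $a=\infty$ and $b=1$. Replace the Poincaré inequality in Assumption A by the requirement that $F_t=\xi F_t^0$, where $\xi$ is a uniform random sign and the $F_t^0$ are deterministic with entries bounded by $M$. Over the resulting class, the displayed bound of Theorem 3.2 holds with $(Tp_1)^{-2}$ in place of $r(a,b)$.

### 3.3 Comparison with the projected estimator

**Theorem 3.3** (Rate and bias of the projected estimator).

1. Under Assumptions A–C, $\ell(\tilde R,R)=O_p\{r(\infty,\infty)\}$, which is the rate (1.1).
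2. There are models in $\mathcal P(1,1)$, with bounded loadings and i.i.d. Gaussian $(F_t,E_t)$, such that
$$\Pr\{\ell(\tilde R,R)\ge(5k_1Tp_1)^{-2}\}\to1\qquad\text{whenever }p_2/(Tp_1)\to\infty .$$

Thus $\tilde R$ is minimax over $\mathcal P(\infty,\infty)$. Over $\mathcal P(1,1)$, it loses the oracle rate when $p_2\gg Tp_1^2$, whereas $\check R$ keeps that rate up to $p_2\asymp T^3p_1^2$. For example, with $p_1$ fixed and $p_2=T^3$, the two worst-case errors are of orders $T^{-2}$ and $T^{-4}$.

## 4 Conclusions and discussions

We have found the minimax rate for the loading spaces over the classes $\mathcal P(a,b)$, together with an estimator that adapts to $a$ and $b$. The dependence of the factors and the dependence of the errors enter the rate through the product $\bar a\bar b$.

The upper bound applies to every subclass of $\mathcal P(a,b)$. The lower bound for the third term uses two features of the full class. Its covariances are nonstationary and do not decay with the lag. Its column loadings are orthonormalized Gaussian vectors, whose largest entries are of order $\sqrt{\log p_2}$. We do not claim that this term remains necessary if stationarity, mixing or a fixed entrywise bound on $C$ is added. Weak factors, the limiting distribution of $\check R$ and its numerical performance are not studied here.

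## 5 Supplementary material: proofs

### 5.1 Preliminaries

We use the following standard facts.

* **Davis–Kahan** (Yu et al., 2015). Let $A$ be positive semidefinite of rank $k$, and let $\hat A$ be symmetric. The projections onto their leading $k$ eigenvectors differ by at most $3\sqrt k\|\hat A-A\|/\lambda_k(A)$ in Frobenius norm.
* **Gaussian inequalities.** If $x\sim N(0,\Sigma)$, then $\operatorname{Var}g(x)\le\|\Sigma\|\mathbb E|\nabla g(x)|^2$ and $\operatorname{Var}(x^\top Ax)\le2\|\Sigma\|^2\|A\|_F^2$. An $m\times n$ standard Gaussian matrix has norm above $\sqrt m+\sqrt n+y$ with probability at most $\exp(-y^2/2)$.
* **Fano.** Among $K$ laws with pairwise Kullback–Leibler divergences at most $\kappa_0$, every test has maximal error probability at least $1-(\kappa_0+\log2)/\log K$.

Let $W$ be an $m\times n$ matrix with $\operatorname{vec}W=Le$, where $L$ is fixed and $\|L\|\le1$. Assumption C gives $\|\mathbb EWW^\top\|\le Mn$. It also shows that each entry of $WW^\top$ has variance at most $Mn$. Hence
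$$\mathbb E\|W\|_F^2\le Mmn,\qquad \mathbb E\|W\|^2\le Mn+m\sqrt{Mn}.\tag{5.1}$$
By independence, (5.1) holds conditionally on $f$ when $L$ depends on $f$.

Let $\mathbb Z,\mathbb N,\mathbb A$ be the vertical stacks of $Z_t,N_t,UF_t$, each divided by $\sqrt T$. Then $\mathbb Z=\mathbb AV^\top+\mathbb N$. Put
$$S_1=\operatorname{av}F_tF_t^\top,\qquad S_2=\operatorname{av}F_t^\top F_t=\mathbb A^\top\mathbb A,\qquad \Delta=\mathbb Z\mathbb Z^\top-\mathbb A\mathbb A^\top,$$
$$\delta=\frac1{\sqrt{p_2}}+\frac1{Tp_1},\qquad \eta=\frac1{p_2}+\frac1{\sqrt{Tp_1}} .$$

Replacing $\tilde U$ by $\tilde UO$, with $O$ orthogonal, replaces $\check R$ by $\check RO$. We may therefore assume that $U^\top\tilde U$ is symmetric and positive semidefinite. Then
$$\ell(\tilde R,R)^{1/2}=\|\tilde U-U\|_F\le\|\tilde Q-Q\|_F,\qquad I-U^\top\tilde U=\tfrac12(\tilde U-U)^\top(\tilde U-U).\tag{5.2}$$

**Lemma 5.1.** Under Assumptions A–C, the following hold.

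(a) With probability tending to one, the eigenvalues of $S_1$ and $S_2$ lie in $[1/(2M),c]$. Also, $\mathbb E\|F_t\|_F^4\le c$.

(b) $\|\mathbb N\|^2=O_p(\min\{\delta,\eta\})$, $\|\mathbb NV\|_F^2=O_p(1/p_2)$, $\|\Delta\|=O_p(\delta)$ and $\|\hat P-VV^\top\|_F=O_p(\eta)$.

(c) Both $\|\tilde Q-Q\|_F$ and $\kappa:=(\operatorname{av}\|\hat H_{ts}-H_{ts}\|_F^2)^{1/2}$ are $O_p(\delta)$.

*Proof.* The Poincaré inequality gives $\mathbb Ef_j^2\le M$ and $\operatorname{Var}(f_j^2)\le4M^2$. It bounds the variance of each entry of $S_1$ and $S_2$ by $c/T$. This proves (a).

Apply (5.1), after rescaling, to $\mathbb N$, $\mathbb N^\top$, $\mathbb NV$ and $\mathbb A^\top\mathbb N$. This gives the first two bounds of (b), and $\|\mathbb A^\top\mathbb N\|_F^2=O_p\{1/(Tp_1)\}$. Expanding the two Gram matrices gives $\|\Delta\|=O_p(\delta)$ and $\|\mathbb Z^\top\mathbb Z-VS_2V^\top\|=O_p(\eta)$. Davis–Kahan completes (b).

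The matrix $\mathbb Z\hat P\mathbb Z^\top$ is the best rank-$k_2$ approximation of $\mathbb Z\mathbb Z^\top$. Thus $\Delta'=\mathbb Z\hat P\mathbb Z^\top-\mathbb A\mathbb A^\top$ has rank at most $2k_2$ and norm at most $2\|\Delta\|$. For unit $x$,
$$|x^\top(\tilde M_1-US_1U^\top)x|=|\operatorname{tr}\{\Delta'(I_T\otimes xx^\top)\}|\le4k_2\|\Delta\| .$$
Davis–Kahan gives the first claim of (c). The second follows from
$$\kappa=\big\|(I_T\otimes\tilde U)^\top(\mathbb A\mathbb A^\top+\Delta')(I_T\otimes\tilde U)-(I_T\otimes U)^\top\mathbb A\mathbb A^\top(I_T\otimes U)\big\|_F\le\|\Delta'\|_F+2\|\tilde U-U\|\|S_2\|_F .\qquad\square$$

### 5.2 Two lemmas on robust regression

Let $\phi(x)=x/(1+|x|^2)^{1/2}$ and $\chi(x)=x/(1+|x|^2)^{3/2}$. Both maps are smooth, 1-Lipschitz and bounded by one. They satisfy
$$\partial_\tau\phi(x/\tau)=-\tau^{-1}\chi(x/\tau).\tag{5.3}$$
The first lemma is deterministic.

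**Lemma 5.2.** Let $y_{ts}=J_{ts}d+u_{ts}$. Suppose that, for some $L\ge1$, we have $\operatorname{av}\|J_{ts}\|^2\le L^2$ and $\operatorname{av}|J_{ts}v|\ge|v|/L$ for all $v$. Let $\hat\tau=\min_v\operatorname{av}|y_{ts}-J_{ts}v|$, and let $\hat d$ minimize
$$g(v)=\operatorname{av}(\hat\tau^2+|y_{ts}-J_{ts}v|^2)^{1/2}.$$
Put $m=\operatorname{av}|u_{ts}|$ and $\Psi(\tau)=\operatorname{av}J_{ts}^\top\phi(u_{ts}/\tau)$. Then $|\hat d-d|\le3Lm$. If $m>0$, then also
$$|\hat d-d|\le128L^{10}\,m\sup_{m/4\le\tau\le m}|\Psi(\tau)| .$$

*Proof.* We omit the indices. Since $\hat\tau\le m$, we have $g(\hat d)\le g(d)\le2m$. Hence $\operatorname{av}|J(\hat d-d)|\le3m$, which gives the first bound.

Suppose $\hat\tau<m/4$, and let $d+v$ attain the minimum that defines $\hat\tau$. Then $\operatorname{av}|u-Jv|=\hat\tau$, so $|v|\le2Lm$. By Jensen's inequality,
$$v^\top\Psi(m)\ge\operatorname{av}u^\top\phi(u/m)-\hat\tau\ge\operatorname{av}\frac{|u|^2}{m+|u|}-\frac m4\ge\frac m4 .$$
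Thus $|\Psi(m)|\ge1/(8L)$, and the first bound implies the second.

Suppose instead that $\hat\tau\ge m/4$. Put $v=\hat d-d$, which we may assume is nonzero. For $x\in[0,1]$, let $h=|Jv|$ and $w=(\hat\tau^2+|u-xJv|^2)^{1/2}$. Convexity gives $\operatorname{av}w=g(d+xv)\le2m$. Hölder's inequality gives
$$(\operatorname{av}h)^6\le\operatorname{av}(h^2w^{-3})\,(\operatorname{av}w)^3(\operatorname{av}h^2)^2 .$$
Therefore
$$v^\top\nabla^2g(d+xv)\,v\ge\hat\tau^2\operatorname{av}(h^2w^{-3})\ge\frac{|v|^2}{128L^{10}m}.$$
Integrate over $x$, using $\nabla g(\hat d)=0$ and $\nabla g(d)=-\Psi(\hat\tau)$. $\square$

The second lemma is where the randomness of the factors produces the gain.

**Lemma 5.3.** Let $z_{ts}\in\mathbb R^{k_1}$ and $\zeta_t\in\mathbb R^{k_2}$ be fixed, and put $\sigma^2=\operatorname{av}|\zeta_t|^2$. Under Assumptions A and D, for $\psi\in\{\phi,\chi\}$,
$$\Big(\mathbb E\big|\operatorname{av}F_tF_s^\top\psi(z_{ts}+F_s\zeta_t)\big|^2\Big)^{1/2}\le c\Big(\frac{\bar a}T+\frac\sigma{\sqrt T}\Big).$$

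*Proof.* Let $n_f=Tk_1k_2$ be the dimension of $f$. Each coordinate of $\operatorname{av}F_tF_s^\top\psi(z_{ts})$ equals $T^{-2}f^\top Af$, where $A$ has entries bounded by one. We have
$$|\mathbb Ef^\top Af|\le n_f\|\operatorname{Cov}f\|_\infty\le n_fM\min\{a,\sqrt{n_f}\},$$
$$\operatorname{Var}(f^\top Af)\le M\,\mathbb E|(A+A^\top)f|^2\le4M^2n_f^2 .$$
This part therefore contributes at most $c\bar a/T$.

The remaining part is $g(f)=\operatorname{av}F_tv_t(f)$, where
$$v_t(f)=T^{-1}\sum_sF_s^\top\{\psi(z_{ts}+F_s\zeta_t)-\psi(z_{ts})\}.$$
Put $q=|f|^2/T$, so that $\mathbb Eq^2\le c$. The Lipschitz property gives $|v_t|\le q|\zeta_t|$. By the product rule and Cauchy–Schwarz, the derivatives in any unit direction of $f$ satisfy
$$|\dot v_t|\le2|\zeta_t|\sqrt{q/T},\qquad|\dot g|\le3\sigma q/\sqrt T .$$
The Poincaré inequality now gives $\mathbb E|g-\mathbb Eg|^2\le c\sigma^2/T$ and $\mathbb E|v_t-\mathbb Ev_t|^2\le c|\zeta_t|^2/T$. Since $\mathbb EF_t=0$,
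$$|\mathbb Eg|\le\operatorname{av}|\mathbb E\{F_t(v_t-\mathbb Ev_t)\}|\le c\sigma/\sqrt T.\qquad\square$$

### 5.3 Proof of Theorem 3.1

If $p_2\le T$, then $(Tp_1)^{-2}\le(p_1p_2)^{-2}$. The result then follows from Theorem 3.3(1), which is proved independently in Section 5.5. Assume $p_2>T$, and put
$$\gamma=p_2^{-1/2}+\bar b/(Tp_1)\ge\delta .$$

**Step 1: the size of the error cross-products.** Let $\omega_t=1+\|F_t\|_F$ and $\bar\omega=\operatorname{av}\omega_t^2=O_p(1)$. For an array $B=(B_{ts})$ of $p_1\times k_1$ matrices, define the norm
$$\|B\|_\omega=\Big[\sum_{i\le p_1}\big\{\operatorname{av}\omega_t\omega_s|(B_{ts})_i|\big\}^2\Big]^{1/2}.$$
For any $p_1\times p_1$ matrix $A$, Cauchy–Schwarz gives
$$\|B\|_\omega\le\bar\omega(\operatorname{av}\|B_{ts}\|_F^2)^{1/2},\qquad\|AB\|_\omega\le\|A\|_F\|B\|_\omega .\tag{5.4}$$
In particular, $\|QB\|_\omega\le(1+\sqrt{k_1})\|B\|_\omega$.

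Let $G_{ts}=N_tN_s^\top$. We claim that
$$\sup_{\|W\|_F\le1}\|GW\|_\omega=O_p(\gamma),\tag{5.5}$$
where $W$ ranges over $p_1\times k_1$ matrices. Assumption C gives $\mathbb E\|G_{ts}-\mathbb EG_{ts}\|_F^2\le M/p_2$. By (5.4), the centered part contributes $O_p(p_2^{-1/2})$.

Let $\bar G$ be the symmetric $Tp_1\times Tp_1$ matrix with blocks $\bar G_{ts}=\mathbb EG_{ts}$. It is $p_1^{-1}$ times an average of principal submatrices of $\operatorname{Cov}e$. Thus $\|\bar G\|\le M/p_1$ and $\|\bar G\|_\infty\le Mb/p_1$. The first of these bounds and (5.4) give
$$\|\bar GW\|_\omega\le\bar\omega\,T^{-1}\|\bar G(I_T\otimes W)\|_F\le\bar\omega M/(\sqrt Tp_1).$$
By the second, the matrix of absolute entries of $\bar G$ has spectral norm at most $Mb/p_1$. For every nonnegative unit vector $x$, it follows that
$$\sum_ix_i\operatorname{av}\omega_t\omega_s|(\bar G_{ts}W)_i|\le T^{-2}\sum_{t,i,s,l}(\omega_tx_i)\,|\bar G_{ts,il}|\,(\omega_s|W_l|)\le\bar\omega Mb/(Tp_1).$$
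Taking the smaller of the two bounds proves (5.5).

**Step 2: the regression equation.** Expanding $Z_tZ_s^\top$ gives
$$Y_{ts}=D\hat H_{ts}+QG_{ts}U+QN_tVF_s^\top+\mathcal R_{ts},$$
where
$$\begin{aligned}\mathcal R_{ts}={}&D(H_{ts}U^\top\tilde U-\hat H_{ts})+DF_t(N_sV)^\top\tilde U+(\tilde QN_tVF_s^\top U^\top\tilde U-QN_tVF_s^\top)\\&+(\tilde Q-Q)G_{ts}\tilde U+QG_{ts}(\tilde U-U).\end{aligned}$$
We have $\|D\|_F=O_p(\delta)$ and $\operatorname{av}\|N_tV\|_F^2=O_p(1/p_2)$. By Lemma 5.1, (5.2) and (5.4), each of the first three terms has $\omega$-norm $O_p(\delta^2)$. By (5.4) and (5.5), the last two have $\omega$-norm $O_p(\delta\gamma)$.

Fix a row $i$. Put $z_{ts}=(QG_{ts}U)_i$, $\zeta_t=(QN_tV)_i$ and $\varepsilon_{ts}=z_{ts}+F_s\zeta_t$. Note that $z_{ts}$ and $\zeta_t$ are functions of $e$ alone. The regression for this row is
$$(Y_{ts})_i=\hat H_{ts}^\top D_i+u_{ts},\qquad u_{ts}=\varepsilon_{ts}+(\mathcal R_{ts})_i .$$
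Define $\alpha_i=\operatorname{av}|z_{ts}|$, $\sigma_i^2=\operatorname{av}|\zeta_t|^2$ and $\varrho_i=\operatorname{av}\omega_t\omega_s|(\mathcal R_{ts})_i|$. The preceding bounds give
$$\sum_i\alpha_i^2=O_p(\gamma^2),\qquad\sum_i\sigma_i^2=O_p(1/p_2),\qquad\sum_i\varrho_i^2=O_p(\delta^2\gamma^2).\tag{5.6}$$

**Step 3: the design.** For unit $v$, let $h_{ts}=|H_{ts}^\top v|$. Then
$$\operatorname{av}h_{ts}^2\ge\lambda_{\min}(S_1)\lambda_{\min}(S_2),\qquad\operatorname{av}h_{ts}^4\le(\operatorname{av}\|F_t\|^4)^2=O_p(1).$$
Hölder's inequality gives $\operatorname{av}h_{ts}\ge(\operatorname{av}h_{ts}^2)^{3/2}/(\operatorname{av}h_{ts}^4)^{1/2}$. Since $\kappa=o_p(1)$, the matrices $J_{ts}=\hat H_{ts}^\top$ satisfy the conditions of Lemma 5.2 with some $L=O_p(1)$. This $L$ is the same for all rows.

**Step 4: the score.** Condition on $e$, which does not change the law of $f$. For row $i$, put
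$$m_0=\operatorname{av}|\varepsilon_{ts}|,\qquad m_*=\mathbb E(m_0\mid e)\le\alpha_i+c\sigma_i,\qquad\Psi_0(\tau)=\operatorname{av}H_{ts}\phi(\varepsilon_{ts}/\tau),$$
$$\Xi_i=|m_0-m_*|+m_*\sup_{m_*/8\le\tau\le2m_*}|\Psi_0(\tau)| .$$
The last term is taken to be zero if $m_*=0$.

As a function of $f$, $m_0$ is Lipschitz with constant $\sigma_i/\sqrt T$. Its conditional variance is therefore at most $M\sigma_i^2/T$. By (5.3), the supremum is at most
$$|\Psi_0(m_*)|+\int_{m_*/8}^{2m_*}\big|\operatorname{av}H_{ts}\chi(\varepsilon_{ts}/\tau)\big|\,\frac{d\tau}\tau .$$
Apply Lemma 5.3 to $z_{ts}/\tau$ and $\zeta_t/\tau$, and use Minkowski's inequality. Since $\bar a\le\sqrt T$, we obtain
$$\mathbb E(\Xi_i^2\mid e)\le c(\alpha_i^2\bar a^2/T^2+\sigma_i^2/T).$$
By (5.6) and the conditional Markov inequality,
$$\sum_i\Xi_i^2=O_p\Big(\frac{\gamma^2\bar a^2}{T^2}+\frac1{Tp_2}\Big).\tag{5.7}$$

**Step 5: conclusion.** Let $m$ and $\Psi$ be as in Lemma 5.2 for row $i$. Then $|m-m_*|\le\varrho_i+\Xi_i$.

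If $|m-m_*|\ge m_*/2$, then $m\le3(\varrho_i+\Xi_i)$, and we use the first bound of that lemma. Otherwise $m>0$ and $[m/4,m]\subset[m_*/8,2m_*]$. In this case we use the second bound, together with
$$|\Psi(\tau)-\Psi_0(\tau)|\le\kappa+\varrho_i/\tau .$$
In both cases,
$$|\hat D_i-D_i|\le cL^{10}\{\Xi_i+\varrho_i+\kappa(\alpha_i+\sigma_i)\}.$$

By (5.2), $\tilde U+D-U=\tilde U(I-\tilde U^\top U)$ has Frobenius norm $O_p(\delta^2)$. Summing over rows and using (5.6) and (5.7) gives
$$\|\tilde U+\hat D-U\|_F=O_p\Big(\frac1{\sqrt{Tp_2}}+\frac{\gamma\bar a}T+\gamma\delta\Big).$$
Finally, $1\le\bar a,\bar b\le\sqrt T$ and $p_2>T$ imply
$$\max\Big\{\frac{\gamma\bar a}T,\ \gamma\delta\Big\}\le\frac3{\sqrt{Tp_2}}+\frac{\bar a\bar b}{T^2p_1}.\qquad\square$$

### 5.4 Proofs of Theorem 3.2 and Proposition 3.1

The discrete cosine basis of $\mathbb R^p$ is orthonormal and has entries bounded by $\sqrt{2/p}$. Take the columns of $V$ from this basis of $\mathbb R^{p_2}$. Take the columns of $U$, and one further vector $w$, from this basis of $\mathbb R^{p_1}$. Let $\iota$ be the first coordinate vector of $\mathbb R^{k_1}$, and put $u=U\iota$.

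For $h$ with $U^\top h=0$ and $|h|\le1$, define
$$U_h=U+h\iota^\top,\qquad\Lambda_h=\operatorname{diag}(\sqrt{1+|h|^2},1,\dots,1),\qquad R_h=\sqrt{p_1}\,U_h\Lambda_h^{-1}.$$
The data $\sqrt{p_1}U_hF_tC^\top+E_t$ follow (2.1) with loadings $R_h$ and factors $\Lambda_hF_t$. The distance from $u+h$ to the column space of $U_{h'}$ equals the distance from $h-h'$ to that space. This is at least $|h-h'|/\sqrt2$. Since $|u+h|\le\sqrt2$,
$$\ell(R_h,R_{h'})^{1/2}\ge|h-h'|/2.\tag{5.8}$$

It suffices to prove the lower bound for each term of $r(a,b)$ separately. Below, $\epsilon>0$ is a sufficiently small constant depending only on $k_1,k_2$.

**The first term.** Let $f$ and $e$ be standard Gaussian, and let $C=\sqrt{p_2}V$. Put $n_1=p_1-k_1$ and
$$\theta^2=\frac{n_1\log2}{2k_2Tp_1p_2}\ge\frac c{Tp_2}.$$
By comparison of volumes, the set $\{h:U^\top h=0,\ |h|\le\theta\}$ contains $16^{n_1}$ points at mutual distance at least $\theta/16$. The corresponding models belong to $\mathcal P(1,1)$. Even if $f$ is observed, their pairwise divergences are at most $2k_2Tp_1p_2\theta^2=n_1\log2$. By Fano's inequality and (5.8), every estimator has $\ell^{1/2}\ge\theta/64$ with probability at least $1/2$ in one of these models.

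**The second term.** Keep $f$ and $C$, and take $h=\pm\theta w$ with $\theta=\epsilon/(p_1p_2)$. Let the vectors $\operatorname{vec}E_t$ be i.i.d. centered Gaussian with covariance
$$I\mp\epsilon\,VV^\top\otimes(wu^\top+uw^\top).$$
Its eigenvalues lie in $[1-\epsilon,1+\epsilon]$, and its absolute row sums are at most $1+8k_2\epsilon$. Both models thus belong to $\mathcal P(1,1)$. In both, the vectors $\operatorname{vec}X_t$ are i.i.d. centered Gaussian with covariance
$$I+p_1p_2VV^\top\otimes(UU^\top+\theta^2ww^\top).$$
By (5.8), every estimator has $\ell^{1/2}\ge\theta/2$ with probability at least $1/2$ in one of them.

**The third term.** Put
$$n=Tk_1,\qquad\beta=\frac{\epsilon\bar a}T,\qquad\lambda=\frac{\epsilon\bar b}T,\qquad\theta=\frac{\lambda\beta}{p_1}=\frac{\epsilon^2\bar a\bar b}{T^2p_1}.$$
Let $\mathbb U=I_T\otimes U$, $\mathbb W=I_T\otimes w$ and $\mathbb J=I_T\otimes\iota^\top$. Write $\mathbb F$ for the $n\times k_2$ vertical stack of the $F_t$. For a $T\times n$ matrix $B$, define
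$$\Gamma(B)=I+\lambda(\mathbb WB\mathbb U^\top+\mathbb UB^\top\mathbb W^\top),\qquad K_\pm(B)=\{I\pm\beta(\mathbb J^\top B+B^\top\mathbb J)\}^{-1}.$$
These will be the covariance matrices of the error columns and of the factor columns.

*Step 1: covariance bounds.* Call $B$ *regular* if $\|B\|\le4\sqrt n$. For regular $B$ and small $\epsilon$,
$$\|\Gamma(B)-I\|\le2\lambda\|B\|\le\tfrac12,\qquad\|K_\pm(B)-I\|\le4\beta\|B\|\le\tfrac12 .\tag{5.9}$$
The absolute row and column sums of $B$ are at most $\sqrt n\|B\|\le4n$. The entry bounds on $U$ and $w$ give $\|\mathbb W\|_\infty\|\mathbb U^\top\|_\infty\le\sqrt2$ and $\|\mathbb U\|_\infty\|\mathbb W^\top\|_\infty\le\sqrt2k_1$. Hence
$$\|\Gamma(B)\|_\infty\le1+4\sqrt2(1+k_1)\lambda n\le2b,\qquad\|K_\pm(B)\|_\infty\le1+\sqrt n\,\|K_\pm(B)-I\|\le1+16\beta n\le2a.\tag{5.10}$$

*Step 2: two experiments.* Draw three independent matrices $B_0$, $C_0$ and $\mathbb F$. The first two are standard Gaussian, of sizes $T\times n$ and $p_2\times k_2$. The third has density proportional to
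$$\exp\Big(-\tfrac12\|\mathbb F\|_F^2+\tfrac12\beta^2\|\mathbb J\mathbb F\mathbb F^\top\|_F^2\Big)\,\mathbf 1\{\|\mathbb F\|_F^2\le2nk_2\}.\tag{5.11}$$
In experiment $\pm$, set
$$B=B_0\mp\beta\,\mathbb J\mathbb F\mathbb F^\top .$$
If $B$ is regular, let the vertical stack of the observations be
$$\mathbb X=\sqrt{p_1}(\mathbb U\pm\theta\,\mathbb W\mathbb J)\mathbb FC_0^\top+\mathcal E.\tag{5.12}$$
Given the three matrices, the columns of $\mathcal E$ are independent $N(0,\Gamma(B))$. If $B$ is not regular, set $\mathbb X=0$.

For small $\epsilon$ we have $\beta\|\mathbb J\mathbb F\mathbb F^\top\|\le2\beta nk_2\le\sqrt n$. So $B$ is regular in both experiments on the event $\{\|B_0\|\le3\sqrt n\}$, which has probability at least $1-\exp(-n/2)$.

On this event, given $(\mathbb F,B_0)$, the columns of $\mathbb X$ are independent centered Gaussian vectors. Since $\lambda B\pm p_1\theta\,\mathbb J\mathbb F\mathbb F^\top=\lambda B_0$, their covariance is
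$$\Gamma(B_0)+p_1\mathbb U\mathbb F\mathbb F^\top\mathbb U^\top+p_1\theta^2\,\mathbb W\mathbb J\mathbb F\mathbb F^\top\mathbb J^\top\mathbb W^\top.\tag{5.13}$$
This does not depend on the sign. The two laws of $\mathbb X$ are therefore within $\exp(-n/2)$ in total variation, whatever the size of $p_2$.

*Step 3: reversing the conditioning.* The joint density of $(\mathbb F,B)$ is proportional to (5.11) multiplied by $\exp(-\frac12\|B\pm\beta\mathbb J\mathbb F\mathbb F^\top\|_F^2)$. The quartic terms cancel. For regular $B$, the conditional density of $\mathbb F$ is thus proportional to
$$\exp\big[-\tfrac12\operatorname{tr}\{\mathbb F^\top K_\pm(B)^{-1}\mathbb F\}\big]\,\mathbf 1\{\|\mathbb F\|_F^2\le2nk_2\}.$$
Without the indicator, this is the law of $k_2$ independent $N(0,K_\pm(B))$ columns. By (5.9), removing the indicator changes the law by at most $\Pr(\chi^2_{nk_2}>4nk_2/3)=o(1)$ in total variation. Given $(B,C_0)$, the errors $\mathcal E$ are independent of $\mathbb F$.

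Let $W_0=(C_0^\top C_0/p_2)^{1/2}$. With probability tending to one, $B$ is regular and $\|W_0-I\|_\infty\le1/5$. Condition on this event and remove the indicator. The resulting laws $\mathbb Q_+$ and $\mathbb Q_-$ of $\mathbb X$ have total variation distance $o(1)$.

*Step 4: membership in the class.* Each $\mathbb Q_\pm$ is a mixture over $(B,C_0)$. For fixed $(B,C_0)$, the data follow (2.1) with
$$R=R_{\pm\theta w},\qquad C=C_0W_0^{-1},\qquad\text{factors }\Lambda_{\theta w}F_tW_0 .$$
Assumption B holds. The factors are centered Gaussian with covariance
$$W_0^2\otimes\{(I_T\otimes\Lambda_{\theta w})K_\pm(B)(I_T\otimes\Lambda_{\theta w})\}.$$
By (5.9) and (5.10), its eigenvalues lie in $[1/4,9/2]$ and its absolute row sums are at most $6a$. The errors are independent of the factors and are centered Gaussian with covariance $I_{p_2}\otimes\Gamma(B)$. This matrix has norm at most $3/2$ and absolute row sums at most $2b$. Since $M\ge8$, Assumptions A, C and D hold.

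By (5.8), every estimator satisfies
$$\sum_\pm\mathbb Q_\pm\{\ell(\hat R,R_{\pm\theta w})\ge\theta^2/4\}\ge1-o(1).$$
Some component of one of the mixtures therefore has error probability at least $1/2-o(1)$. This proves Theorem 3.2. $\square$

*Proof of Proposition 3.1.* Let $F_t$ be a common random sign times a sequence that cycles through all $k_1\times k_2$ matrices with entries $\pm1$. Then $S_1\to k_2I$, $S_2\to k_1I$, and $\mathbb F\mathbb F^\top$ is deterministic.

Use (5.12) with $B_0=0$, $\beta=1$, $\lambda=\epsilon/T$ and $\theta=\epsilon/(Tp_1)$, dropping the regularity requirement. The entries of $B=\mp\mathbb J\mathbb F\mathbb F^\top$ are bounded by $k_2$. As in (5.10),
$$\|\Gamma(B)-I\|\le\|\Gamma(B)-I\|_\infty\le\sqrt2(1+k_1)\lambda nk_2\le\tfrac12 .$$
By (5.13), the two laws of the data coincide. Given $C_0$ with $\|W_0-I\|_\infty\le1/5$, the normalization in Step 4 yields models in the stated class for large $T$. The same two-point argument finishes the proof. $\square$

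### 5.5 Proof of Theorem 3.3

**Part 1.** Let $\rho=(Tp_2)^{-1/2}+(p_1p_2)^{-1}+(Tp_1)^{-1}$. Write
$$\tilde M_1=U\hat SU^\top+\Theta_1U^\top+U\Theta_1^\top+\Theta_2,$$
where
$$\hat S=\operatorname{av}F_tV^\top\hat PVF_t^\top,\qquad\Theta_1=\operatorname{av}N_t\hat PVF_t^\top,\qquad\Theta_2=\operatorname{av}N_t\hat PN_t^\top .$$
Lemma 5.1 gives $\hat S=S_1+o_p(1)$. By Davis–Kahan, it suffices to show that $\|\Theta_1\|+\|\Theta_2\|=O_p(\rho)$.

Each column of $\Theta_1$ is a sum of $k_2$ terms $\bar N\hat Pv$, where $v$ is a column of $V$ and $\bar N=\operatorname{av}F_{t,lj}N_t$ for some $l,j$. Applying (5.1) conditionally on $f$ gives
$$|\bar Nv|=O_p\{(Tp_2)^{-1/2}\},\qquad\|\bar N\|^2=O_p\Big(\frac1{Tp_1}+\frac1{T\sqrt{p_2}}\Big).$$
Also, $|\hat Pv-v|=O_p(\eta)$ and
$$\|\bar N\|\eta\le\|\bar N\|/p_2+\|\bar N\|^2+(Tp_1)^{-1}=O_p(\rho).$$
Hence $\|\Theta_1\|=O_p(\rho)$.

If $p_2>T$, Lemma 5.1 gives
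$$\|\Theta_2\|\le\|\mathbb N\hat P\|_F^2\le2\|\mathbb NV\|_F^2+2\|\mathbb N\|^2\|\hat P-VV^\top\|_F^2=O_p(p_2^{-1}+\eta^2)=O_p(\rho).$$

If $p_2\le T$, split the linear map $A\mapsto\operatorname{av}N_tAN_t^\top$ into its mean $\bar\Phi$ and its centered part $\Phi$. For unit $x$ and fixed $A$, Assumption C gives
$$\|\bar\Phi(xx^\top)\|\le\frac M{p_1p_2},\qquad\mathbb E\|\Phi(A)\|_F^2\le\frac{M\|A\|_F^2}{Tp_2^2}.$$
Summing the second bound over a basis shows that $\Phi$ has Hilbert–Schmidt norm $O_p(T^{-1/2})$. Therefore
$$\|\Theta_2\|\le\|\bar\Phi(\hat P)\|+\|\Phi(VV^\top)\|+\|\Phi(\hat P-VV^\top)\|=O_p\Big(\frac1{p_1p_2}+\frac\eta{\sqrt T}\Big)=O_p(\rho).$$

**Part 2.** Take $U,V,u,w,\iota$ from Section 5.4. Let $f$ be standard Gaussian. Let all columns of all $E_t$ be independent $N(0,\Gamma_0)$, where $\Gamma_0=I+(wu^\top+uw^\top)/2$. This model belongs to $\mathcal P(1,1)$ and has bounded loadings.

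Let $\Pi$ project onto the column space of $\mathbb A$, and let $\hat\Pi$ project onto the leading $k_2$ left singular vectors of $\mathbb Z$. Then $\mathbb Z\hat P\mathbb Z^\top=\mathbb Z\mathbb Z^\top\hat\Pi$. The matrix $\hat\Pi-\Pi$ has rank at most $2k_2$, and its norm is $O_p(\delta)$ by Davis–Kahan. Since $(I_T\otimes w^\top)\mathbb A=0$,
$$w^\top\tilde M_1u=\operatorname{tr}\{\Delta\hat\Pi(I_T\otimes uw^\top)\}=\operatorname{tr}(\Delta\Omega)+O_p(\delta^2),\qquad\Omega=\Pi(I_T\otimes uw^\top).$$

Given $f$, the matrix $\Omega$ is fixed and $\|\Omega\|_F\le\sqrt{k_2}$. By Assumption C, the conditional standard deviation of $\operatorname{tr}(\Delta\Omega)$ is $O_p\{(Tp_1p_2)^{-1/2}\}$. Its conditional mean is
$$\frac{\operatorname{tr}\{(I_T\otimes\Gamma_0)\Omega\}}{Tp_1}=\frac{\operatorname{tr}(S_2^{-1}\operatorname{av}F_t^\top\iota\iota^\top F_t)}{2Tp_1}=\frac{k_2+o_p(1)}{2k_1Tp_1}.$$
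When $p_2/(Tp_1)\to\infty$, both this standard deviation and $\delta^2$ are $o_p\{(Tp_1)^{-1}\}$.

On the other hand, $\tilde Q$ commutes with $\tilde M_1$, and $\|\tilde M_1\|=k_2+o_p(1)$. Thus
$$|w^\top\tilde M_1u|\le\|\tilde M_1\|\,(|\tilde U^\top w|+|\tilde Qu|)\le\{2k_2+o_p(1)\}\|\tilde U-U\|_F .$$
It follows that $\ell(\tilde R,R)^{1/2}\ge\{1+o_p(1)\}/(4k_1Tp_1)$. $\square$
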